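# A logarithmic limit on cooperation in the estimation of displacements between neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relative localization, sensors measure the differences between neighboring positions with noise variance $\sigma^2$, and the positions have prior variance $\nu^2\ge\sigma^2$. Rossi, Frasca and Fagnani bounded the time that gradient descent needs to estimate the positions, and asked how the benefit of cooperation depends on the task. We study the task of estimating the displacement along each edge, by affine estimators (arbitrary ones for Gaussian data) with messages of unrestricted size. Let $\varepsilon$ be fixed and $\nu/\sigma\to\infty$. We prove that the measurements within distance $(2+o(1))\log(\nu/\sigma)/\log(1+2\varepsilon)$ of each edge give a total mean square error within a factor $1+\varepsilon$ of the optimum. This holds uniformly over connected simple graphs, whatever their size and degrees. Examples show that the order is optimal for every $\varepsilon$, and that the constant is optimal when $2\varepsilon$ is an integer. In contrast, algorithms that subtract position estimates need a radius of order at least $(\nu/\sigma)^{2/3}$ on long cycles.

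## 1 Introduction

This paper asks how far information must travel in a network that solves a relative localization problem. Each node of a graph has an unknown position, and each edge carries a noisy measurement of the difference between the positions of its endpoints. We call this difference the *displacement* along the edge. When robots keep a formation, or neighboring clocks must agree, the displacements are the quantities to be estimated.

### Contribution

Let $\gamma=\sigma^2/\nu^2$. Rossi, Frasca and Fagnani [1] showed that their gradient algorithm estimates the positions within a factor $1+\varepsilon$ of the optimal error after $\frac{\alpha}{2}\log\frac{2\alpha}{\varepsilon}$ steps. This bound does not involve the number of nodes. However, their step size condition forces $\alpha\ge1+d_{\max}/\gamma$, so the bound grows with the largest degree and with the uncertainty of the prior. They conclude by asking how the benefit of cooperation varies with the task.

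We determine how far such a bound can be improved for displacements. Let $T_\varepsilon(\gamma)$ be the least radius that suffices, on every connected simple graph, for affine estimates of the displacements to have total error within a factor $1+\varepsilon$ of the optimum. For fixed $\varepsilon$ and $\gamma\to0$, Theorem 10 gives
$$T_\varepsilon(\gamma)\le(1+o(1))\frac{\log(1/\gamma)}{\log(1+2\varepsilon)}.$$
Theorem 11 constructs graphs of bounded degree that need a radius of the same order. They give equality when $2\varepsilon$ is an integer. For other $\varepsilon$ we do not determine the constant, but the two bounds differ by less than $4\%$ when $\varepsilon$ is small.

The estimator attaining the upper bound treats each edge separately, and its estimates need not sum to zero around cycles. Proposition 13 shows that any algorithm working through position estimates, including that of [1], needs an exponentially larger radius.

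### Related Literature

The analysis of [1] is extended to weighted measurements in [2]. Barooah and Hespanha [3] identify estimation errors with effective resistances, and prove that estimates on growing subgraphs converge to the global one. For general graphs, the size-independent bounds known to us come from the condition number, as in [4], and give a radius of order $\sqrt{d_{\max}/\gamma}$ up to a logarithm. Stronger locality is known under expansion or mixing assumptions [5, 6].

Our question is related to Foster's theorem [7], by which the edge resistances of a connected graph on $N$ nodes sum to $N-1$. The base $1+2\varepsilon$ is that of the Moore bound of Alon, Hoory and Linial [8], which counts the nodes of a graph with average degree $2+2\varepsilon$ and no short cycles. Counting nodes does not suffice here: the graph and its balls may be arbitrarily large, and nodes behind a long bottleneck contribute little information.

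The proof borrows several ideas. Lyons, Pichot and Vassout [9] derive expansion from an excess in the density of a spanning forest, on infinite transitive graphs. Gouëzel, Mathéus and Maucourant [10], following Ledrappier, obtain sharp comparisons between the entropy and the speed of random walks on groups. We use finite analogues of both, together with the exponential weights of Davies [11]. Inequality (6) is a weighted form of a bound for sparse graphs [12].

### Paper organization

Section 2 recalls the model and Section 3 defines the local estimator. Section 4 proves the upper bounds. Section 5 gives the lower bounds and the comparison with [1].

### Notation

Graphs are finite and simple, and logarithms are natural. We write $d_i$ for the degree of $i$, $\mathbf 1_i$ for its indicator, and $B_r(i)$ for the set of nodes within distance $r$ of $i$. For an edge $e=\{i,j\}$ we set $B_r(e)=B_r(i)\cup B_r(j)$ and $|\nabla_ef|=|f(i)-f(j)|$. The smaller and the larger of $f(i),f(j)$ are $\min_ef$ and $\max_ef$. Sums over $(i,j)$ run over ordered pairs of neighbors. Diameters of sets are measured in the whole graph.

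## 2 The displacement estimation problem

Let $\mathbb G=(V,E)$ be a connected graph with $N\ge2$ nodes, $M$ edges, incidence matrix $A$ and Laplacian $L=A^\top A$. As in [1], the measurements are
$$\mathbf b=A\bar{\mathbf x}+\mathbf n.$$
The position vector $\bar{\mathbf x}$ has known mean $\mathbf x_0$ and covariance $\nu^2I$. The noise $\mathbf n$ is independent of it, with mean zero and covariance $\sigma^2I$. Throughout, $0<\gamma=\sigma^2/\nu^2\le1$.

The goal is to estimate $A\bar{\mathbf x}$, and the error is the sum of the mean square errors over the edges. An estimator has *radius* $r$ if its value on each edge $e$ uses only measurements between nodes of $B_r(e)$. This includes every algorithm that runs for $r$ rounds of communication between neighbors, the first round being the exchange that produces the measurements. We consider affine estimators. For Gaussian data they are optimal among all estimators of the same radius.

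## 3 Definition of the local estimator

For $S\subseteq V$, let $L_S$ be the Laplacian of the induced subgraph, and let
$$\mathcal E_S(f)=\sum_{e\subseteq S}|\nabla_ef|^2+\gamma\sum_{i\in S}f(i)^2 .$$
The best affine estimate from the measurements inside $S$ solves the regularized least-squares problem of [1] on $S$. Its error covariance is $\sigma^2(L_S+\gamma I)^{-1}$. Its error on an edge $e=\{i,j\}\subseteq S$ is therefore $\sigma^2R_S(e)$, where
$$R_S(e)=(\mathbf 1_i-\mathbf 1_j)^\top(L_S+\gamma I)^{-1}(\mathbf 1_i-\mathbf 1_j)=\max_{f\ne0}\frac{|\nabla_ef|^2}{\mathcal E_S(f)}.\tag{1}$$
Thus $R_S(e)$ is nonincreasing in $S$. Testing with $f=\mathbf 1_i$, and taking a trace, we also get
$$\frac1{2d_i}\le R_S(e)\le1,\qquad \sum_{e\subseteq S}R_S(e)=|S|-\gamma\operatorname{tr}(L_S+\gamma I)^{-1}<|S|.\tag{2}$$

The *local estimator* takes $S=B_r(e)$ for each edge $e$. It is optimal among estimators of radius $r$, and its error is $\sigma^2D_r$, where
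$$D_r=\sum_{e\in E}R_{B_r(e)}(e).$$
This formula also defines $D_r$ for disconnected graphs. The centralized optimum is $\sigma^2D_\infty$, with $D_\infty=\sum_eR_V(e)$. We define
$$T_\varepsilon(\gamma)=\sup_{\mathbb G\text{ connected}}\ \min\{r: D_r\le(1+\varepsilon)D_\infty\}.$$

The optimal position error in [1] is $H_\infty=\frac{\sigma^2}N\operatorname{tr}(L+\gamma I)^{-1}$. For every integer $1\le k\le N$,
$$1-\frac{D_\infty}N=\frac{H_\infty}{\nu^2}\le\frac2k+2k\gamma.\tag{3}$$
The equality is (2). For the inequality, take a connected set of $k$ nodes containing a given node $z$. Each node $y$ of this set satisfies $f(z)^2\le2f(y)^2+2k\sum_e|\nabla_ef|^2$. Averaging over $y$ gives $\gamma f(z)^2\le(2/k+2k\gamma)\mathcal E_V(f)$, which bounds $\gamma(L+\gamma I)^{-1}_{zz}$.

## 4 Analysis

### 4.1 A first bound independent of the degrees

Local step sizes already show that $T_\varepsilon(\gamma)$ is finite.

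**Proposition 1 (Finite radius).** *For all $\varepsilon>0$ and $0<\gamma\le1$, we have $T_\varepsilon(\gamma)\le\lceil 8/(\varepsilon\gamma)\rceil$.*

*Proof.* Let $U=\operatorname{diag}(d_i+\gamma)$ and $J=I-U^{-1}(L+\gamma I)$. Starting from $\mathbf x_0$, iterate
$$\mathbf x[t+1]=\mathbf x[t]-\tau_tU^{-1}\big((L+\gamma I)\mathbf x[t]-A^\top\mathbf b-\gamma\mathbf x_0\big),$$
with $\tau_0=1$ and $\tau_t=1/2$ afterwards. Then $A\mathbf x[t]$ has radius $t$. If $\mathbf x^*$ is the centralized estimate, then
$$\mathbf x[t]-\mathbf x^*=\Big(\frac{I+J}2\Big)^{t-1}J(\mathbf x_0-\mathbf x^*).$$
The matrix $\tilde J=U^{1/2}JU^{-1/2}$ is symmetric with spectrum in $[-1,1]$, and $L\preceq U^{1/2}(I-\tilde J)U^{1/2}$. The vector $\mathbf x_0-\mathbf x^*$ has mean zero and covariance at most $\nu^2I$. By orthogonality, the error of $A\mathbf x[t]$ exceeds the optimum by
$$\mathbb E\|A(\mathbf x[t]-\mathbf x^*)\|^2\le\nu^2\|U^{1/2}J\|_F^2\max_{|x|\le1}(1-x)\Big(\frac{1+x}2\Big)^{2t-2}\le\frac{2\nu^2N}t .$$
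Here we used $\|U^{1/2}J\|_F^2=\sum_id_i/(d_i+\gamma)$. Since $D_\infty\ge N/4$ by (2), the result follows. ∎

The logarithmic bound is proved by contradiction. If the local errors are too large, we use them as the weights of a random walk. We show that this walk spreads over more than $1/\gamma$ nodes within distance $r$. The prior information at those nodes then acts as an anchor, which makes the local errors small.

### 4.2 Critical graphs

Let $r\ge6$. A connected graph is *$r$-critical* if $\beta:=D_r/N>1$ and no induced subgraph has a larger value of this ratio. Since $D_r$ is additive over components, every graph with ratio above $1$ has an $r$-critical induced subgraph with at least the same ratio.

In an $r$-critical graph, set
$$\rho_e=R_{B_r(e)}(e),\qquad\pi_i=\sum_{j\sim i}\rho_{ij},\qquad P_{ij}=\frac{\rho_{ij}}{\pi_i},$$
with $P_{ij}=0$ for non-neighbors. We also write
$$\pi(h)=\sum_i\pi_ih(i),\qquad\|f\|_\pi^2=\pi(f^2),\qquad W(h)=\sum_e\rho_e|\nabla_eh| .$$
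The chain $P$ is reversible with respect to $\pi$, and $\sum_i\pi_i=2\beta N$.

**Lemma 2 (Foster-type inequalities).** *In an $r$-critical graph, every $h\ge0$ satisfies*
$$\sum_e\rho_e\min\nolimits_eh\le\beta\sum_ih(i)\le\sum_e\rho_e\max\nolimits_eh.\tag{4}$$
*If the support of $h$ has diameter at most $r$, the first inequality holds with $1$ in place of $\beta$. Moreover, $\pi_i\ge\beta$ for all $i$, and*
$$2\beta\sum_ih(i)\le\pi(h)+W(h)\quad\text{for all }h\ge0,\tag{5}$$
$$\sum_{i\in B_k(z)}\pi_if(i)^2\le\frac{3\beta}\gamma\,\mathcal E_{B_{k+1}(z)}(f)\quad\text{for all }f,z,k.\tag{6}$$

*Proof.* Passing to an induced subgraph can only increase the local errors. Hence criticality gives $\sum_{e\subseteq S}\rho_e\le\beta|S|$ for every $S$. Applying this to $V\setminus S$ shows that the edges meeting $S$ have total weight at least $\beta|S|$. In particular, $\pi_i\ge\beta$. If $S$ has diameter at most $r$, then $\rho_e\le R_S(e)$ for $e\subseteq S$, so $\sum_{e\subseteq S}\rho_e\le|S|$ by (2).

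Integrating these three inequalities over the sets $S=\{h>s\}$ proves (4) and its local version. Inequality (5) follows from $\pi(h)+W(h)=2\sum_e\rho_e\max_eh$.

For (6), sum the inequality $f(i)^2+f(j)^2\le3\min_ef^2+2|\nabla_ef|^2$ over the edges inside $B_{k+1}(z)$, with weights $\rho_e\le1$. Then apply (4) to $f^2$, extended by zero outside this ball. ∎

Let $\lambda=2\sqrt\beta/(1+\beta)<1$ and $n_0=\lfloor r/2\rfloor-1$.

**Lemma 3 (Variation along the walk).** *In an $r$-critical graph, let $\mu$ be a measure of mass at most $1$ on the neighbors of $z$, with $\max\mu\le p$. Let $Y_0,Y_1,\dots$ be the chain $P$ with initial measure $\mu$, and put $Y_{-1}=z$. Then the density $\phi_n=P^n(\mu/\pi)$ of $Y_n$ satisfies*
$$\|\phi_n\|_\pi\le\lambda^{\min(n,n_0)}\sqrt p.$$
*Given $f$ on $S$, let $v_n=|f(Y_{n+1})-f(Y_n)|$ if both nodes lie in $S$, and $v_n=0$ otherwise. Then*
$$\mathbb Ev_{-1}\le\sqrt{p\,\mathcal E_S(f)},\qquad\mathbb Ev_n\le\lambda^{\min(n,n_0)}\sqrt{2p\,\mathcal E_S(f)}\quad(n\ge0).$$

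*Proof.* Let $\phi$ be supported in $B_{n_0+1}(z)$, a set of diameter at most $r$. Put $a=\sum_e\rho_e\max_e\phi^2$ and $b=\sum_e\rho_e\min_e\phi^2$. Lemma 2 gives $a\ge\beta b$. By Cauchy–Schwarz,
$$|\pi(\phi\,P\phi)|\le2\sqrt{ab}\le\lambda(a+b)=\lambda\|\phi\|_\pi^2 .$$
So the restriction of $P$ to this ball has norm at most $\lambda$. The ball supports $\phi_n$ for $n\le n_0$. Since $P$ is a contraction and $\|\phi_0\|_\pi^2\le\sum_y\mu(y)^2\le p$, the first claim follows.

The other claims follow by applying Cauchy–Schwarz to $\sum_y\mu(y)|f(y)-f(z)|$ and to $\sum_{(i,j)}\rho_{ij}\phi_n(i)|f(i)-f(j)|$, both restricted to edges inside $S$. ∎

**Proposition 4 (Coarse bound).** *For every graph and every $r\ge6$,*
$$D_r/N\le\max\{128,\ 4\gamma^{-1/(n_0-1)}\}.$$

*Proof.* Otherwise there is an $r$-critical graph whose $\beta$ exceeds the right-hand side. Then $\lambda^2\le4/\beta\le1/4$, and
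$$3\beta\lambda^{2n_0}/\gamma\le12(4/\beta)^{n_0-1}/\gamma\le12 .$$
Apply Lemma 3 with $\mu$ uniform on the neighbors of $z$ and $S=B_r(z)$. Bounding $\mathbb E|f(Y_{n_0})|$ by Cauchy–Schwarz and (6), we obtain
$$|f(z)|\le\mathbb E|f(Y_{n_0})|+\sum_{n=-1}^{n_0-1}\mathbb Ev_n\le(\sqrt{12}+1+2\sqrt2)\sqrt{\mathcal E_S(f)/d_z}.$$
The constant is less than $8$, so (1) gives $\rho_{ij}\le128(1/d_i+1/d_j)$. Summing over the edges yields $\beta\le128$, a contradiction. ∎

Lemma 2 gives the constant $1$ only on balls of radius $r/2$. The sharp result needs a substitute on balls of radius almost $r$. To obtain it, we split each $\rho_e$ into two shares, one per endpoint, up to an error controlled by
$$\Delta_e=R_{B_{r-1}(e)}(e)-\rho_e\ge0.$$
We add a symbol $*$, at which all functions on nodes are taken to vanish.

**Lemma 5 (Splitting an edge).** *For each ordered pair $(i,j)$ of neighbors, with $e=\{i,j\}$, there are a function $g_{ij}$ on $B_r(i)$ and numbers $a_{ij}(z)\ge0$, for $z\in B_r(i)\cup\{*\}$, such that*
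$$\sum_{j\sim i}a_{ij}(z)\le1,\qquad\mathcal E_{B_r(i)}(g_{ij})\le\Delta_e,\qquad|\nabla_eg_{ij}|\le\Delta_e.$$
*For $z\in(B_r(i)\cap B_r(j))\cup\{*\}$, they satisfy*
$$\rho_e\le a_{ij}(z)+a_{ji}(z)+|g_{ij}(i)-g_{ij}(z)|+|g_{ji}(j)-g_{ji}(z)|.\tag{7}$$

*Proof.* Put $S=B_r(i)$ and
$$f_{ij}=(L_S+\gamma I)^{-1}(\mathbf 1_i-\mathbf 1_j),\qquad\varphi=(L_S+\gamma I)^{-1}\mathbf 1_i,\qquad a_{ij}(z)=f_{ij}(i)-f_{ij}(z).$$
At a positive maximum of a function $f$ we have $(L_S+\gamma I)f>0$. Both $f_{ij}$ and $\varphi$ are nonzero with nonnegative sum, so each has a positive maximum, which must be at $i$. Thus $a_{ij}(z)\ge0$ and $\varphi(i)\ge\varphi(z)$. Since $\sum_jf_{ij}=\mathbf 1_i-\gamma\varphi$,
$$\sum_ja_{ij}(z)=1-\mathbf 1_i(z)-\gamma(\varphi(i)-\varphi(z))\le1.$$

Define $\hat f_{ij}$ like $f_{ij}$, with $B_r(e)$ in place of $S$, and let $g_{ij}=f_{ij}-\hat f_{ij}$ on $S$. Then $|\nabla_eg_{ij}|=R_S(e)-\rho_e$, and
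$$\mathcal E_S(g_{ij})=R_S(e)-2\rho_e+\mathcal E_S(\hat f_{ij})\le R_S(e)-\rho_e.$$
This is at most $\Delta_e$, because $B_{r-1}(e)\subseteq S$. Finally, $\hat f_{ji}=-\hat f_{ij}$ gives
$$\rho_e=\big(\hat f_{ij}(i)-\hat f_{ij}(z)\big)+\big(\hat f_{ji}(j)-\hat f_{ji}(z)\big),$$
which implies (7). ∎

### 4.3 Spreading of the random walk

In this subsection we work under the following assumption, and show that it is contradictory.

**Assumption 1.** *The constants $\beta_0>1$, $q\in(1,2\beta_0-1)$ and $\delta\in(0,1/3)$ are fixed. There is a sequence of triples $(r,\gamma,\mathbb G)$, with $r\to\infty$ and $\mathbb G$ $r$-critical, along which*
$$\beta_0\le\beta=O(1),\qquad q^{-(1-3\delta)r}\le\gamma\le1,\qquad\sum_e\Delta_e=o(N).$$

Set
$$c=\Big(1-\frac1q\Big)\Big(1-\frac{q+1}{2\beta_0}\Big)>0,\qquad K=\frac{\log q}c\ge1.$$
All estimates below hold along the sequence, uniformly in the nodes and in $t\in[0,Kr]$.

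Let $X_t$ be the walk that jumps at rate $1$ according to $P$. Its number of jumps $\mathcal N_t$ is Poisson and independent of the jump chain. In the setting of Lemma 3, we therefore have
$$\mathbb E\sum_{n=-1}^{\mathcal N_t}v_n\le\Big(1+\frac{\sqrt2}{1-\lambda}+\sqrt2Kr\lambda^{n_0}\Big)\sqrt{p\,\mathcal E_S(f)}=O\big(\sqrt{p\,\mathcal E_S(f)}\big).\tag{8}$$
This sum covers the initial step, the jumps up to time $t$, and one further jump.

Let $\mathcal A_t$ be the event that $\{X_s:s\le t\}$ has diameter at most $r-3$. Define
$$k_t(y,i)=\frac{\mathbb P_y(X_t=i,\ \mathcal A_t)}{\pi_i},\qquad u_t^z(i)=\frac1{d_z}\sum_{y\sim z}k_t(y,i).$$
The kernel $k_t$ is symmetric by reversibility. It is smooth in $t$, because the position and the visited set form a finite Markov chain. Since $\mathcal A_{t+s}\subseteq\mathcal A_t$, we have $k_{t+s}(y,\cdot)\le e^{s(P-I)}k_t(y,\cdot)$. Consequently,
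$$\partial_tk_t(y,\cdot)\le(P-I)k_t(y,\cdot),\qquad u_t^z\le\frac1{d_z},\qquad\pi(u^z_t)\le1.\tag{9}$$
Moreover, $u_t^z$ is supported in $B_{r-2}(z)$. By symmetry and the bound $1/d_z\le2\rho_{yz}$,
$$u_t^z(i)\le2\sum_y\mathbb P_i(X_t=y,\ \mathcal A_t)P_{yz},\qquad\text{hence}\qquad\sum_zu_t^z(i)\le2.\tag{10}$$

**Lemma 6 (Averaged Foster inequality).** *Under Assumption 1, if $0\le h^z\le Cu_t^z$ for all $z$, with $C$ constant, then*
$$\sum_z\sum_e\rho_e\min\nolimits_eh^z\le\sum_z\sum_ih^z(i)+o(N).$$

*Proof.* We omit the index $t$. Let $\eta_{ij}(z)=\min\{\rho_{ij},|g_{ij}(i)-g_{ij}(z)|\}$. Since the shares are nonnegative, (7) remains true with error terms $\eta_{ij}(z)$ and $\eta_{ji}(z)$. Multiply it by $\min_eh^z$ and sum. The shares contribute at most $\sum_z\sum_ih^z(i)$. It remains to show that
$$\sum_z\sum_{(i,j)}\min\{u^z(i),u^z(j)\}\,\eta_{ij}(z)=o(N).$$
Fix $\omega>0$, and put
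$$w_{ij}^z=\sum_{y\sim i:\ \rho_{iy}\le\rho_{ij}}P_{iy}u^z(y).$$

Consider first the terms with $w_{ij}^z\le\omega u^z(i)$. Each is at most $\rho_{ij}u^z(j)$. For fixed $i$ and $z$, let $j^*$ have the largest $\rho_{ij}$ among these terms. Their sum over $j$ is at most $\pi_iw_{ij^*}^z\le\omega\pi_iu^z(i)$. So these terms total at most $\omega N$.

Every other term is at most $\omega^{-1}w_{ij}^z|g_{ij}(i)-g_{ij}(z)|$. Fix $(i,j)$ and consider the following walk. It steps from $i$ according to $\mu(y)=P_{iy}$, restricted to $\rho_{iy}\le\rho_{ij}$, then runs for time $t$, and then jumps once more. By (10), $w_{ij}^z$ is at most twice the mass of its trajectories that satisfy $\mathcal A_t$ and end at $z$. These trajectories stay in $B_r(i)$, and $\max\mu\le\rho_{ij}$. Hence (8) gives
$$\sum_zw_{ij}^z|g_{ij}(i)-g_{ij}(z)|=O\big(\sqrt{\rho_{ij}\Delta_{ij}}\big).$$
By Cauchy–Schwarz, the sum over $(i,j)$ is $o(N)$. As $\omega$ is arbitrary, the lemma follows. ∎

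**Lemma 7 (Small variation).** *Under Assumption 1, let $F_t$ be continuously differentiable in $t$, with $0\le F_t=O(1)$ and $\partial_tF_t\le(P-I)F_t+O(1/r)$. Then*
$$\int_0^{Kr}W(F_t)\,dt=O(N\sqrt r).$$

*Proof.* Multiplying by $\pi_iF_t(i)$ and summing gives
$$\frac12\frac d{dt}\|F_t\|_\pi^2\le-\sum_e\rho_e|\nabla_eF_t|^2+O(N/r).$$
Therefore $\int_0^{Kr}\sum_e\rho_e|\nabla_eF_t|^2dt=O(N)$. Now apply Cauchy–Schwarz. ∎

The next result says that the density of the walk typically falls by a factor of at least $q$ per unit of distance.

**Proposition 8 (Spreading).** *Under Assumption 1, fix $\theta_0>0$, and put $\theta=\theta_0/r$ and*
$$\Phi_t^z(i)=\Big(d_z\,u_t^z(i)\,q^{\operatorname{dist}(z,i)+t/K}\Big)^\theta.$$
*Then $Z(t):=\sum_z\pi(u_t^z\Phi_t^z)\le N+o(N)$.*

*Proof.* We may assume $\theta\le1$. Let $h_t^z=u_t^z\Phi_t^z$ and $F_t=\sum_zh_t^z$. By (9) and (10), $\Phi_t^z\le q^{2\theta_0}$ and $F_t=O(1)$. Omitting indices, (9) gives
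$$\partial_th\le\theta ch+(1+\theta)\Phi\,(P-I)u.\tag{11}$$
By convexity, $(1+\theta)u^\theta(P-I)u\le(P-I)u^{1+\theta}$. The distance from $z$ changes by at most $1$ along an edge, so $\partial_th\le\theta ch+q^\theta Ph-h$. Summing over $z$ shows that Lemma 7 applies to $F_t$.

Next, consider an edge $e=\{i,j\}$ with $u(i)\ge u(j)$ and $u(i)>0$, and put $x=u(j)/u(i)$. Then $\Phi(j)/\Phi(i)\le(qx)^\theta\le1-\theta(1-qx)$. Therefore
$$(u(i)-u(j))(\Phi(i)-\Phi(j))\ge\theta h(i)(1-x)(1-qx)\ge\theta\Big(1-\frac1q\Big)h(i)(1-qx).$$
The last step discards $\theta h(i)(1-qx)^2/q\ge0$.

We have $1-qx=1+x-(q+1)\min\{1,x\}$, and $h(j)/h(i)=x+O(\theta)$ uniformly for $x\in[0,1]$. So the right-hand side is at least
$$\theta\Big(1-\frac1q\Big)\big[h(i)+h(j)-(q+1)\min\nolimits_eh\big]-O(\theta^2)\,(h(i)+h(j)).$$
The resulting bound is trivial on edges where $u$ vanishes at both ends. By Lemma 6 and (5),
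$$\sum_z\sum_e\rho_e\min\nolimits_eh^z\le\frac{Z+W(F_t)}{2\beta_0}+o(N).$$
Summing the edge bounds with weights $\rho_e$, and recalling the definition of $c$, we get
$$\sum_z\pi\big(\Phi^z(I-P)u^z\big)\ge\theta\big[cZ-W(F_t)-o(N)\big].$$
Now (11) yields $Z'(t)\le2\theta\,[W(F_t)+o(N)]$. By Lemma 7, the integral of the right-hand side over $[0,Kr]$ is $o(N)$. Since $Z(0)\le q^\theta N$, the claim follows. ∎

**Proposition 9 (No critical sequence).** *Assumption 1 cannot hold.*

*Proof.* Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1-2\delta]$ and to $1$ on $[1-\delta,\infty)$. Define
$$m_t(i)=\sum_y\pi_yk_t(y,i)\,\psi\Big(\frac{\operatorname{dist}(y,i)+t/K}r\Big).$$
By symmetry of $k_t$, this is the expectation of $\psi\big((\operatorname{dist}(X_0,X_t)+t/K)/r\big)$ on the event $\mathcal A_t$, for the walk started at $i$. Since $\psi$ is Lipschitz, (9) gives $\partial_tm_t\le(P-I)m_t+O(1/r)$. So Lemma 7 applies to $m_t$. We derive incompatible bounds on
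$$\mathcal I=\int_0^{Kr}\pi(m_t)\,dt.$$

*Step 1: $\mathcal I$ is at least a constant times $rN$.* Run the stationary walk on $[0,Kr]$, and let $w=\delta r/8$. For large $r$, with probability at least $1/2$, every interval of length $w$ contains at most $2w$ jumps. Assume this event.

If $\mathcal A_{Kr}$ holds, set $t_0=0$ and $t_1=Kr$. Otherwise, let $t_1$ be the first time at which $\mathcal A_t$ fails, and choose $t_0<t_1$ with $\operatorname{dist}(X_{t_0},X_{t_1})\ge r-2$. In both cases $t_1-t_0>2w$.

For $s\in(t_0,t_0+w)$ and $s'\in(t_1-w,t_1)$, the range of the walk on $[s,s']$ has diameter at most $r-3$, and
$$\operatorname{dist}(X_s,X_{s'})+\frac{s'-s}K\ge r-2-6w\ge(1-\delta)r.$$
So the set of pairs $s<s'$ with these two properties has expected area at least $w^2/2$. By stationarity, its expected area is at most $Kr\,\mathcal I/(2\beta N)$. This proves the claim.

*Step 2: the trajectories counted by $m_t$ end where the density is low.* Fix $t$ and omit it from the notation. Put
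$$\ell(z)=\sum_{i:\ u^z(i)\le\gamma/d_z}\pi_iu^z(i)\le1,\qquad\bar m(z)=\frac1{d_z}\sum_{y\sim z}m(y).$$
Suppose a trajectory contributes to $\bar m(z)$ and ends at a node $i$ with $u^z(i)>\gamma/d_z$. Then
$$\Phi^z(i)\ge\big(\gamma q^{(1-2\delta)r-1}\big)^\theta\ge q^{\theta_0\delta-\theta}.$$
By Markov's inequality and Proposition 8,
$$\sum_z(\bar m(z)-\ell(z))_+\le(q^{-\theta_0\delta}+o(1))N.$$
The left-hand side does not depend on $\theta_0$, so it is $o(N)$. Also $\sum_z|m(z)-\bar m(z)|\le4W(m)$, by (2). Hence $\xi=(m-\ell)_+$ satisfies
$$\sum_z\xi(z)\le4W(m)+o(N).\tag{12}$$

*Step 3: low density provides an anchor.* Let $f$ be a function on $S=B_{r-1}(z)$. Compare $f(z)$ with the final value of $f$ on each trajectory counted by $\ell(z)$. By (8),
$$\ell(z)|f(z)|\le\sum_{i:\ u^z(i)\le\gamma/d_z}\pi_iu^z(i)|f(i)|+O\big(\sqrt{\mathcal E_S(f)/d_z}\big).$$
By Cauchy–Schwarz and (6), the sum is at most $\sqrt{\gamma/d_z}\sqrt{3\beta\mathcal E_S(f)/\gamma}$. Thus
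$$\ell(z)|f(z)|=O\big(\sqrt{\mathcal E_S(f)/d_z}\big).\tag{13}$$

For $e=\{i,j\}$, let $\zeta_e=\min\{\rho_e,\ |g_{ij}(i)|+|g_{ji}(j)|\}$. The domains of both $g_{ij}$ and $g_{ji}$ contain $B_{r-1}(i)$, and $|g_{ji}(j)|\le|g_{ji}(i)|+\Delta_e$. So (13) gives $\ell(i)\zeta_e\le O(\sqrt{\Delta_e/d_i})+\Delta_e$. Since $\sum_{(i,j)}1/d_i=N$, Cauchy–Schwarz yields
$$\sum_{(i,j)}\ell(i)\zeta_{ij}=o(N).\tag{14}$$

*Step 4: $\mathcal I=o(rN)$.* Inequality (7) with $z=*$ gives $\rho_e\le a_{ij}(*)+a_{ji}(*)+\zeta_e$. Moreover, $\min_em\le\ell(i)+\ell(j)+\min_e\xi$. Therefore
$$\sum_e\rho_e\min\nolimits_em\le\sum_im(i)+\sum_{(i,j)}\ell(i)\zeta_{ij}+\sum_e\rho_e\min\nolimits_e\xi.$$
By (14), (4) and (12), the last two sums are $O(W(m))+o(N)$. Since $\pi(m)=2\sum_e\rho_e\min_em+W(m)$, inequality (5) now gives
$$\pi(m)\le\frac{\pi(m)}{\beta_0}+O(W(m))+o(N).$$
As $\beta_0>1$, it follows that $\pi(m_t)\le O(W(m_t))+o(N)$. Integrating and using Lemma 7, we get $\mathcal I=o(rN)$. This contradicts Step 1. ∎

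### 4.4 Near-optimal radius

**Theorem 10 (Universal logarithmic radius).** *For every fixed $\varepsilon>0$,*
$$\limsup_{\gamma\to0}\frac{T_\varepsilon(\gamma)}{\log(1/\gamma)}\le\frac1{\log(1+2\varepsilon)}.$$

*Proof.* Fix $\beta_0\in(1,1+\varepsilon)$, $q\in(1,2\beta_0-1)$ and $\delta\in(0,1/3)$. Put
$$r_0=\Big\lceil\frac{\log(1/\gamma)}{(1-3\delta)\log q}\Big\rceil,\qquad r_1=\lceil(1+\delta)r_0\rceil.$$
Let $\Gamma_r$ be the supremum of $D_r/N$ over all graphs. It is nonincreasing in $r$, and Proposition 4 gives $\Gamma_{r_0}=O(1)$ as $\gamma\to0$.

Suppose that $\Gamma_{r_1}>\beta_0$ along a sequence $\gamma\to0$. By the pigeonhole principle, some $r\in(r_0,r_1]$ has $\Gamma_{r-1}-\Gamma_r=O(1/r)$. Choose an $r$-critical graph with $\beta>\max\{\beta_0,\Gamma_r-1/r\}$. For this graph,
$$\sum_e\Delta_e=D_{r-1}-D_r\le(\Gamma_{r-1}-\beta)N=O(N/r).$$
So Assumption 1 holds, contrary to Proposition 9. Hence, for all small $\gamma$, every graph satisfies $D_{r_1}\le\beta_0N$.

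Now let $\mathbb G$ be connected. If $N\le r_1$, then $D_{r_1}=D_\infty$. Otherwise, (3) with $k=r_1$ gives $D_\infty\ge(1-o(1))N$, uniformly in $\mathbb G$. In both cases $D_{r_1}\le(1+\varepsilon)D_\infty$ for small $\gamma$. Letting $\beta_0\to1+\varepsilon$, $q\to1+2\varepsilon$ and $\delta\to0$ completes the proof. ∎

## 5 Lower bounds and comparison with [1]

The worst case occurs when the measurements are redundant but no edge can see a cycle.

**Theorem 11 (Lower bound).** *Let $d\ge3$ and $k\ge1$ be integers, and let $0<\varepsilon\le\frac{d-2}{dk-d+2}$. Then*
$$\liminf_{\gamma\to0}\frac{T_\varepsilon(\gamma)}{\log(1/\gamma)}\ge\frac k{\log(d-1)},$$
*even if the supremum defining $T_\varepsilon$ is restricted to graphs of maximum degree at most $d+1$.*

*Proof.* Regular graphs of any degree and arbitrarily large girth exist [13], and their bipartite double covers have no smaller girth. Fix an integer $s\ge1$. Given $r$, take a $(d+1)$-regular bipartite graph of girth greater than $2r+2$, with $n$ nodes. By König's theorem it has a perfect matching.

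Keep a maximal family of matching edges at pairwise distance greater than $s$, and delete the other matching edges. By maximality, the number of remaining edges is $M_0\ge(d/2+c_1)n$, where $c_1>0$ depends only on $d$ and $s$. Replace every edge by a path of $k$ edges. The resulting graph satisfies
$$\frac MN=\frac{kM_0}{n+(k-1)M_0}\ge\frac{dk}{dk-d+2}+c_2\ge1+\varepsilon+c_2,$$
with $c_2>0$ independent of $r$. Let $\mathbb G$ be a component with at least this ratio.

We bound the size of its balls. Before subdivision, at most two of any $s+1$ consecutive nodes on a path have degree $d+1$. So the non-backtracking random walk follows a given path of length $l$ with probability at least $\Lambda^{-l}/(4(d+1))$, where $\Lambda=(d-1)4^{1/s}$. There are thus at most $4(d+1)\Lambda^l$ such paths from each node. After subdivision, $|B_r(i)|\le C\Lambda^{r/k}$, with $C$ independent of $r$.

For each edge $e=\{i,j\}$, the set $B_r(e)$ induces a tree. Delete $e$ from this tree, and test (1) with the indicator of the part containing $i$. This gives
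$$D_r\ge\frac M{1+C\gamma\Lambda^{r/k}}.$$
If $C\gamma\Lambda^{r/k}<c_2/(1+\varepsilon)$, then $D_r>(1+\varepsilon)N>(1+\varepsilon)D_\infty$. Hence $T_\varepsilon(\gamma)\ge k\log(1/\gamma)/\log\Lambda-O(1)$. Letting $s\to\infty$ gives the result. ∎

**Corollary 12 (Sharp radius).** *For every fixed $\varepsilon>0$, we have $T_\varepsilon(\gamma)=\Theta(\log(1/\gamma))$ as $\gamma\to0$. If $2\varepsilon$ is an integer, then*
$$T_\varepsilon(\gamma)=(1+o(1))\frac{2\log(\nu/\sigma)}{\log(1+2\varepsilon)}.$$

*Proof.* Combine Theorem 10 with Theorem 11 for $k=1$ and $d=\lceil2+2\varepsilon\rceil$. ∎

**Remark 1 (Small $\varepsilon$).** Take $d=3$ and $k=\lfloor(1+1/\varepsilon)/3\rfloor$. As $\varepsilon\to0$, the constants in Theorems 10 and 11 are asymptotic to $1/(2\varepsilon)$ and $1/(3\varepsilon\log2)$. Their ratio tends to $\frac32\log2<1.04$.

The algorithm of [1] produces position estimates, from which displacements are obtained by subtraction. No algorithm of this kind can reach a logarithmic radius.

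**Proposition 13 (Cost of estimating positions).** *Let $\mathbb G$ be a cycle with $N\ge\max\{2r+3,\ 2\nu/\sigma\}$. For each $i$, let $\hat x_i$ be an affine function of the measurements inside $B_r(i)$.*

1. *If $\frac1N\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le(1+\varepsilon)H_\infty$, then $2r+1\ge\dfrac{\nu}{6(1+\varepsilon)\sigma}$.*
2. *If $\mathbb E\|A\hat{\mathbf x}-A\bar{\mathbf x}\|^2\le(1+\varepsilon)\sigma^2D_\infty$, then $(r+1)^3\ge\dfrac{\nu^2}{2(1+\varepsilon)\sigma^2}$.*

*For Gaussian data, the same holds for arbitrary functions $\hat x_i$ of those measurements.*

*Proof.* Write $\bar{\mathbf x}-\hat{\mathbf x}=C\bar{\mathbf x}+C'\mathbf n+\text{const}$. The rows of $C$ sum to $1$, because $A$ annihilates constants. Also $C_{ij}=0$ when $\operatorname{dist}(i,j)>r$.

Each node therefore has error at least $\nu^2\sum_jC_{ij}^2\ge\nu^2/(2r+1)$. Inequality (3) with $k=\lceil\nu/\sigma\rceil$ gives $H_\infty\le6\nu\sigma$, and the first claim follows.

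Let $f$ be a column of $C$. It vanishes outside an arc of $2r+1$ nodes, so its variation is at least $2\max|f|$ and is carried by $2r+2$ edges. Hence
$$\|Af\|^2\ge\frac{2\max|f|^2}{r+1}\ge\frac{(\sum_if(i))^2}{2(r+1)^3}.$$
The column sums of $C$ have average $1$. So the displacement error is at least $\nu^2\|AC\|_F^2\ge\nu^2N/(2(r+1)^3)$. Since $D_\infty<N$, the second claim follows.

For Gaussian data, project each $\hat x_i$ orthogonally onto the affine functions of $(\bar{\mathbf x},\mathbf n)$. The projection is an affine function of the same local measurements, and it increases neither error. ∎

## 6 Conclusion

For the estimation of displacements, cooperation beyond a radius logarithmic in $\nu/\sigma$ improves the total error by at most a fixed factor $1+\varepsilon$, whatever the size and the degrees of the graph. This order cannot be improved, and neither can the constant when $2\varepsilon$ is an integer. On long cycles, methods based on position estimates need a power of $\nu/\sigma$. The useful range of cooperation can thus change exponentially with the task. Two questions remain open: the exact constant for other values of $\varepsilon$, and whether logarithmic time is possible with one scalar message per link and round.
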